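# Linear Hammerstein operators in certain Banach spaces

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $E$ be a real Banach space. Call $T:E\to E$ a Hammerstein operator if $T=KF$, where $F:E\to2^{E^*}$ and $K:E^*\to E$ are bounded maximal monotone mappings, possibly nonlinear, with $D(F)=E$ and $R(F)=D(K)=E^*$. We ask which bounded linear operators have this form. For $1<p<\infty$, $p\ne2$, put $\omega_p=2\arccos|1-2/p|$. We prove that a bounded linear operator on $\ell_p$ and all its small linear perturbations are Hammerstein operators if and only if its spectrum misses $(-\infty,0]$ and its essential spectrum lies in the sector $|\arg\zeta|<\omega_p$. With a suitable part of the essential spectrum, the same characterization holds in every closed subspace of $L_p[0,1]$ for $p>2$ and every quotient of $L_p[0,1]$ for $p<2$. For invertible multiplication operators on $L_p[0,1]$ we also settle the boundary case.

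Keywords: Hammerstein inclusion, monotone mapping, factorization, essential spectrum.

2020 MSC: 47H30, 47H05, 47A68, 46E30.

## 1. Introduction

Let $E$ be a reflexive real Banach space with dual $E^*$. A mapping $F:E\to2^{E^*}$ is *monotone* if $\langle x-y,v-w\rangle\ge0$ whenever $v\in Fx$ and $w\in Fy$. It is *maximal monotone* if it also has no proper monotone extension, and *bounded* if it takes bounded sets to bounded sets. A Hammerstein inclusion has the form
$$0\in u+KFu.\tag{1.1}$$
In their study of iterative methods for (1.1) in $\ell_p$, $L_p$ and $W^{m,p}$, Sene, Ndiaye and Djitte [18] work under the following hypothesis.

**(H)** The mappings $F:E\to2^{E^*}$ and $K:E^*\to E$ are bounded and maximal monotone, $D(F)=E$, and $R(F)=D(K)=E^*$.

Existence theorems for (1.1) can be found in Brézis and Browder [5] and in [15]. For iterative methods, see Chidume and Zegeye [8], Chidume and Idu [7], and the recent work of Qu, Wu and Chaffey [16]. In all of these works the two factors are given, and the difficulty is that their composition need not be monotone.

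We ask what the composition can be. Call $T:E\to E$ a *Hammerstein operator* if $KFx=\{Tx\}$ for all $x$, for some pair satisfying (H). Let $\mathcal H(E)$ be the set of Hammerstein operators in the space $\mathcal L(E)$ of bounded linear operators, equipped with the operator norm. Only the product is required to be linear.

The closest earlier result that we know concerns matrices and linear factors.

**Theorem 1.1** (Ballantine and Johnson [2]). *A complex square matrix is a product of two matrices with positive definite Hermitian parts if and only if it has no eigenvalue in $(-\infty,0]$.*

Sufficiency extends to Hilbert spaces by Lyapunov's argument. If $\sigma(T)$ misses $(-\infty,0]$, put $R=T^{1/2}$ and $P=\int_0^\infty e^{-tR^*}e^{-tR}\,dt$. Then $PR+R^*P=I$, and $T=(RP^{-1})(PR)$ is a product of two monotone operators.

No such construction is possible in $\ell_p$ or $L_p[0,1]$ when $p\neq2$. If $T$ is invertible and either factor in (H) is linear, then $F$ is an isomorphism of $E$ onto $E^*$, and none exists. Both factors must therefore be nonlinear.

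The purpose of this paper is to find what replaces Theorem 1.1 in these spaces. Put
$$\Sigma(\omega)=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\omega\},\qquad \omega_p=2\arccos|1-2/p|,\qquad \Sigma_p=\Sigma(\omega_p).$$
For $\ell_p$ with $1<p<\infty$, $p\ne2$, we obtain
$$\operatorname{int}\mathcal H(\ell_p)=\{T:\ \sigma(T)\cap(-\infty,0]=\emptyset,\ \ \sigma_{\rm ess}(T)\subset\Sigma_p\}.\tag{1.2}$$
Theorems 3.9 and 3.11 determine $\operatorname{int}\mathcal H(E)$ for all closed subspaces of $L_p[0,1]$, $p>2$, and all quotients of $L_p[0,1]$, $p<2$. The factors that we construct are homeomorphisms.

Two consequences show the contrast with Hilbert spaces.

- On $\ell_p$, $p\ne2$, hypothesis (H) forces $I+KF$ to be Fredholm of index zero whenever it is linear. On $\ell_2$ it can be the zero operator.
- Multiplication by $i$ on complex $L_p[0,1]$, regarded as a real space, is a Hammerstein operator exactly when $4-2\sqrt2\le p\le4+2\sqrt2$.

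We do not decide, for general operators, which boundary points of $\mathcal H(E)$ belong to it.

The angle $\omega_p/2$ is known from the analyticity of symmetric submarkovian semigroups on $L_p$ (Liskevich and Perelmuter [13]) and from $p$-ellipticity (Carbonaro and Dragičević [6]). There it comes from an inequality for the particular map $z\mapsto|z|^{p-2}z$, which we also use. The new points are that no other monotone factors give a larger angle, and that the scalar inequality yields factorizations from spectral information alone.

## 2. Preliminaries

Throughout, $1<p<\infty$, $p\ne2$, $p'=p/(p-1)$, $L_p=L_p[0,1]$, and
$$\alpha_p=\arcsin|1-2/p|=(\pi-\omega_p)/2 .$$
Note that $\omega_{p'}=\omega_p$. The letters $c,C$ denote positive constants which may change from line to line.

A nonzero real Banach space is *of class $\mathcal C_p$* if it is isomorphic to a closed subspace of $L_p$ when $p>2$, or to a quotient of $L_p$ when $p<2$. Complemented subspaces of $L_p$ qualify in both cases. Examples are $\ell_p$, $L_p$, and $W^{m,p}$ on $\mathbb R^N$ or on a smooth bounded domain. All the properties of operators studied below are invariant under isomorphisms of the space.

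Spectra refer to the complexification of $T$ on $E_{\mathbb C}$, still denoted by $T$. The essential spectrum $\sigma_{\rm ess}(T)$ consists of the $\zeta$ for which $T-\zeta$ is not Fredholm. An *$\ell_p$-sequence* is a sequence equivalent to the unit vector basis of complex $\ell_p$.

**Definition 2.1.** The *$\ell_p$-spectrum* $\sigma_{\ell_p}(T)$ is the set of $\zeta\in\mathbb C$ such that $(T-\zeta)x_n\to0$ for some $\ell_p$-sequence $(x_n)$ in $E_{\mathbb C}$.

**Definition 2.2.** A factorization $T=KF$ is *regular* if $F:E\to E^*$ and $K:E^*\to E$ are strictly monotone bijections which, together with their inverses, are Hölder continuous on bounded sets.

**Lemma 2.3** (Minty and Browder; see [15]). *Let $W$ be reflexive and let $A:W\to W^*$ be continuous and monotone. Then $A$ is maximal monotone. If $A$ is also coercive, that is, $\langle w,Aw\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$, then $A$ is onto and $A^{-1}$ is bounded.*

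In particular, regular factorizations satisfy (H).

A space has *type 2* if $\operatorname{Ave}_\pm\|\sum\pm y_j\|^2\le C\sum\|y_j\|^2$ for all finite families, and *cotype 2* if the reverse inequality holds up to a constant.

**Lemma 2.4** (see [1]). *For $2\le q<\infty$, the space $L_q$ has type 2. The dual of a space of type 2 has cotype 2. Hence, if $E$ is of class $\mathcal C_p$, then $E^*$ has cotype 2 when $p>2$ and type 2 when $p<2$.*

**Lemma 2.5** (Kadec and Pełczyński [11]). *Let $p>2$. A bounded sequence in complex $L_p$ with $\inf_n\|x_n\|_p>0$ and $\|x_n\|_2\to0$ has a subsequence which is an $\ell_p$-sequence.*

**Lemma 2.6** (cf. [13]). *Let $j(z)=|z|^{p-2}z$ for $z\in\mathbb C$, with $j(0)=0$, and let $d=(z-w)\overline{(j(z)-j(w))}$. Then $d\in\overline{\Sigma(\alpha_p)}$. If $p>2$, then also $\operatorname{Re}d\ge c|z-w|^p$.*

*Proof.* For $z\ne0$, the real derivative of $j$ satisfies
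$$h\,\overline{Dj(z)h}=\tfrac p2|z|^{p-2}|h|^2\bigl(1+(1-\tfrac2p)\upsilon\bigr)$$
with $|\upsilon|=1$. This number lies in the convex cone $\overline{\Sigma(\alpha_p)}$. For $p>2$ its real part is at least $|z|^{p-2}|h|^2$. Integrate along segments avoiding $0$, and use continuity for the remaining segments. ∎

## 3. Main results

We begin by isolating what will be used from (H).

**Definition 3.1.** Let $T\in\mathcal L(E)$. A set $G\subset E\times E^*$ is a *$T$-graph* if:

- (G1) $\langle x-y,v-w\rangle\ge0$ and $\langle T(x-y),v-w\rangle\ge0$ for all $(x,v),(y,w)\in G$;
- (G2) $G$ projects onto $E$ and onto $E^*$;
- (G3) for $(x,v)\in G$, $v$ stays bounded when $x$ does, and $Tx$ stays bounded when $v$ does.

We call $T$ *admissible* if a $T$-graph exists.

Every $T\in\mathcal H(E)$ is admissible: take for $G$ the graph of $F$, on which $Tx=Kv$. If $T$ is admissible and invertible, exchanging the coordinates of $G$ shows that $T^*$ is admissible. Translates of $T$-graphs are $T$-graphs, so we always assume $(0,0)\in G$. Put
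$$G_1=\{(x,v)\in G:\ \langle x,v\rangle\le1,\ \langle Tx,v\rangle\le1\}.$$
The next lemma uses the observation behind Fitzpatrick's convex representation of monotone operators [9].

**Lemma 3.2.** *Let $G$ be a $T$-graph. There is $M>0$ such that every $(x,v)$ in the convex hull of $G_1$ satisfies*
$$\|v\|\le M(1+\|x\|),\qquad\|Tx\|\le M(1+\|v\|).$$

*Proof.* For $(x,v)\in G_1$ and $(y,w)\in G$, (G1) gives
$$\langle y,v\rangle\le1+\langle y-x,w\rangle,\qquad\langle Tx,w\rangle\le1+\langle Ty,w-v\rangle.\tag{3.1}$$
These inequalities are affine in $(x,v)$, so they hold on the convex hull. Take the supremum over $\|y\|\le1$ in the first and over $\|w\|\le1$ in the second, using (G2) and (G3). ∎

**Lemma 3.3.** *Let $E$ be reflexive. If all operators near $T\in\mathcal L(E)$ are admissible, then $\sigma(T)\cap(-\infty,0]=\emptyset$.*

*Proof.* **Step 1:** We show that if $T'$ is admissible and $T'x_0=-sx_0$ with $s>0$ and $x_0\neq0$, then some $v_0\ne0$ satisfies $T'^*v_0=-sv_0$ and $\langle x_0,v_0\rangle=0$.

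Choose $(nx_0,v_n)$ in a $T'$-graph $G$. Comparing with $(0,0)$ in (G1) gives $\langle x_0,v_n\rangle=0$, so these points lie in $G_1$. By Lemma 3.2, a subsequence of $v_n/n$ converges weakly to some $v_0$, and $\langle x_0,v_0\rangle=0$. Divide (3.1) by $n$ and pass to the limit to get
$$\langle y,v_0\rangle\le-\langle x_0,w\rangle,\qquad\langle T'y,v_0\rangle\le s\langle x_0,w\rangle\qquad\text{for all }(y,w)\in G.$$
Thus $\langle(T'+s)y,v_0\rangle\le0$ for every $y\in E$, whence $T'^*v_0=-sv_0$. Since $w$ ranges over $E^*$, the first inequality also shows that $v_0\ne0$.

**Step 2:** Suppose the intersection is nonempty, and let $-t$ be its least point. Then $\|(T+s)^{-1}\|\to\infty$ as $s\downarrow t$. Given $\varepsilon>0$, choose $s>t$ and a unit vector $x_0\in E$ such that $y_0=(T+s)x_0$ has norm less than $\varepsilon$. By perturbing and rescaling a norming functional, find $\varphi\in E^*$ with
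$$\|\varphi\|\le2,\qquad\langle x_0,\varphi\rangle=1,\qquad\langle(T+s)^{-1}x_0,\varphi\rangle\ne0.$$
Put $T'x=Tx-\langle x,\varphi\rangle y_0$. Then $\|T'-T\|\le2\varepsilon$ and $T'x_0=-sx_0$. Every solution of $T'^*v_0=-sv_0$ is a multiple of $(T^*+s)^{-1}\varphi$, which does not annihilate $x_0$. By Step 1, $T'$ is not admissible. For small $\varepsilon$ this is a contradiction. ∎

### 3.1. The sector obstruction

For $z,w\in\mathbb C^m$, write $[z,w]=\sum z_j\overline{w_j}$. The following lemma says that a bounded map with a better angle than the one in Lemma 2.6 must degenerate in high dimension. The exponents $(1\pm k)/(1\mp k)$ in its proof are those of quasiconformal radial stretchings; see Kovalev [12] for the link between monotonicity and quasiconformality.

**Lemma 3.4.** *Let $0<\alpha<\alpha_p$ and $\varepsilon>0$. There is $m$ with the following property. If $B$ maps the unit sphere $\mathbb S$ of complex $\ell_p^m$ into the unit ball of complex $\ell_{p'}^m$ and*
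$$[z-w,Bz-Bw]\in\overline{\Sigma(\alpha)}\qquad(z,w\in\mathbb S),\tag{3.2}$$
*then $\operatorname{Re}[z,Bz-B(-z)]<\varepsilon$ for some $z\in\mathbb S$.*

*Proof.* **Step 1: Symmetrization.** Let $\mathcal G$ be the group generated by coordinate permutations, coordinatewise multiplication by unimodular numbers, and complex conjugation. It has an abelian subgroup of finite index, so there is an invariant mean $\mathfrak m$ on all bounded functions on $\mathcal G$. Put
$$\widetilde Bz=\mathfrak m_g\bigl(g^{-1}B(gz)\bigr).$$
Each $g$ preserves or conjugates $[\cdot,\cdot]$. Hence $\widetilde B$ takes values in the same ball and satisfies (3.2). It also commutes with $\mathcal G$.

Let $a\in\mathbb S$ have positive coordinates, and put $b=\widetilde Ba$. By equivariance, $b$ is real, and equal coordinates of $a$ give equal coordinates of $b$. Changing one sign of $a$ in (3.2) shows that $b\ge0$. The mean of $\operatorname{Re}[ga,B(ga)-B(-ga)]$ equals $2[a,b]$. It therefore suffices to choose $m$ and $a$, independently of $B$, so that $2[a,b]<\varepsilon$.

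**Step 2: Two coordinates.** Let $r>s$ be two coordinates of $a$, and let $\rho,\tau$ be the corresponding coordinates of $b$. Let $g$ act on these two positions by $(z,w)\mapsto(e^{i\theta}w,e^{-i\theta}z)$ and fix the others. Then
$$[a-ga,b-gb]=2\bigl(r\rho+s\tau-e^{i\theta}s\rho-e^{-i\theta}r\tau\bigr).$$
With $k=\sin\alpha$, condition (3.2) for $\widetilde B$ gives
$$\sqrt{1-k^2}\,|s\rho-r\tau|\,|\sin\theta|+k(s\rho+r\tau)\cos\theta\le k(r\rho+s\tau).$$
Taking $\theta=0$ gives $\rho\ge\tau$. Maximizing over $\theta$ and squaring gives
$$(s\rho-r\tau)^2+4k^2rs\rho\tau\le k^2(r\rho+s\tau)^2,$$
that is, $|s\rho-r\tau|\le k(r\rho-s\tau)$. If $r=ts$ with $1<t<1/k$, this reads
$$\frac{t+k}{1+kt}\,\tau\le\rho\le\frac{t-k}{1-kt}\,\tau .$$
At $t=1$ both fractions equal $1$, and their derivatives are $\frac{1-k}{1+k}$ and $\frac{1+k}{1-k}$ respectively. Since $k<|1-2/p|$, we have $\frac{1+k}{1-k}<p-1$ if $p>2$, and $\frac{1-k}{1+k}>p-1$ if $p<2$. We can thus fix $t>1$ and $\eta\in(0,1)$, depending only on $p$ and $\alpha$, so that $r=ts$ implies
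$$\rho\le\eta\,t^{p-1}\tau\quad(p>2),\qquad t^{p-1}\tau\le\eta\rho\quad(p<2).\tag{3.3}$$

**Step 3: Many scales.** Let $a$ consist of $L$ blocks. For $0\le l<L$, block $l$ has $n_l=\lceil t^{pl}\rceil$ coordinates, all equal to $\delta t^{-l}$. Here $m=\sum n_l$, and $\delta$ is fixed by $\|a\|_p=1$, so $\delta\le L^{-1/p}$.

Let $\beta_l$ be the value of $b$ on block $l$, and put $\gamma_l=t^{(p-1)l}\beta_l$. From $n_l\beta_l^{p'}\le1$ we get $\gamma_l\le1$. By (3.3), either $\gamma_l\le\eta\gamma_{l+1}$ for all $l<L-1$, or $\gamma_{l+1}\le\eta\gamma_l$ for all $l<L-1$. In both cases
$$[a,b]=\delta\sum_ln_lt^{-l}\beta_l\le2\delta\sum_l\gamma_l\le\frac{2L^{-1/p}}{1-\eta}.$$
It remains to take $L$ large. ∎

**Theorem 3.5.** *Let $E$ be of class $\mathcal C_p$ and let $T\in\mathcal L(E)$ be admissible. Then $\sigma_{\ell_p}(T)\subset\overline{\Sigma_p}$. In particular, this holds for every $T\in\mathcal H(E)$.*

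*Proof.* Regard $Y=E_{\mathbb C}$ as the real space $E\oplus E$. The product of a $T$-graph with itself is a $T$-graph $G\subset Y\times Y^*$. For each $y\in Y$ choose $f(y)$ with $(y,f(y))\in G$.

Suppose that $\zeta=|\zeta|e^{i\phi}\ne0$, where $\omega_p<|\phi|\le\pi$, and that $(T-\zeta)x_n\to0$ for an $\ell_p$-sequence $(x_n)$.

**Step 1:** We show that for each $R>0$ there are $m$ and a unit vector $z\in\ell_p^m$ such that, for infinitely many $n$, the vector
$$y=U_nz:=R\sum_{j=1}^mz_jx_{n+j}$$
satisfies
$$(y,f(y))\in G_1,\qquad(-y,f(-y))\in G_1,\qquad\|Ty-\zeta y\|\le1.\tag{3.4}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By (G3), there is $C_R>0$, independent of $m$, such that the formula
$$C_R\operatorname{Re}[w,Bz]=\lim_{\mathcal U}\langle U_nw,f(U_nz)\rangle\qquad(w\in\mathbb C^m,\ z\in\mathbb S)$$
defines a map $B$ into the unit ball of $\ell_{p'}^m$. Since $TU_nw-U_n(\zeta w)\to0$, condition (G1) shows that, for $z,w\in\mathbb S$, the number $d=[z-w,Bz-Bw]$ satisfies
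$$\operatorname{Re}d\ge0,\qquad\operatorname{Re}(e^{i\phi}d)\ge0.\tag{3.5}$$
We claim that, for suitable $m$ and $z$, the number $d_0=[z,Bz-B(-z)]$ satisfies
$$C_R\operatorname{Re}d_0<1,\qquad C_R\operatorname{Re}(\zeta d_0)<1.\tag{3.6}$$
If $|\phi|=\pi$, both left sides vanish by (3.5). Otherwise, (3.5) says that $e^{-i\phi/2}B$ satisfies (3.2) with $\alpha=(\pi-|\phi|)/2\in(0,\alpha_p)$. For any $\varepsilon>0$, Lemma 3.4 then gives $m$ and $z$ with $|d_0|\le\varepsilon/\cos\alpha$. This proves the claim, because $C_R$ does not depend on $m$.

By (3.6), for infinitely many $n$ the vector $y=U_nz$ satisfies
$$\langle y,f(y)\rangle+\langle-y,f(-y)\rangle<1,\qquad\langle Ty,f(y)\rangle+\langle-Ty,f(-y)\rangle<1.$$
All four terms are nonnegative, since $(0,0)\in G$. The last condition in (3.4) holds for all large $n$. This proves (3.4).

**Step 2:** Let $N$ be a large integer and take $R=N$. Choose $y_1,\dots,y_N$ as in Step 1, on disjoint blocks of indices. Put
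$$v_j=\tfrac12\bigl(f(y_j)-f(-y_j)\bigr),\qquad w_j=\tfrac12\bigl(f(y_j)+f(-y_j)\bigr).$$
The point $(0,w_j)$ lies in the convex hull of $G_1$, so $\|w_j\|\le M$ by Lemma 3.2. For any signs $\epsilon_j$, put
$$x=\frac1N\sum_j\epsilon_jy_j,\qquad v=\frac1N\sum_j\epsilon_jv_j .$$
Then $(x,\,v+\frac1N\sum w_j)$ lies in the same convex hull, and $\|Tx-\zeta x\|\le1$. Lemma 3.2 gives
$$\|v\|\le C(1+\|x\|),\qquad\|x\|\le C(1+\|v\|),$$
with $C$ independent of $N$. The same inequalities hold for each pair $(y_j,v_j)$.

Up to constants independent of $N$, we have $\|y_j\|\asymp N$ and $\|x\|\asymp N^{1/p}$. So, for large $N$, the vectors $v_j/N\in Y^*$ have norms $\asymp1$, and all their signed sums have norms $\asymp N^{1/p}$. As $N\to\infty$, this contradicts cotype 2 of $Y^*$ when $p>2$, and type 2 of $Y^*$ when $p<2$. By Lemma 2.4, the proof is complete. ∎

### 3.2. Factorization in $\ell_p$, $L_p$ and $W^{m,p}$-spaces, $2<p<\infty$

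Let $p>2$ and let $E$ be a nonzero closed subspace of real $L_p$. We give $E_{\mathbb C}$ the norm of complex $L_p$. For $T\in\mathcal L(E)$, put
$$\kappa_T(\zeta)=\inf\bigl\{\|(T-\zeta)x\|_p+\|x\|_2:\ x\in E_{\mathbb C},\ \|x\|_p=1\bigr\},\qquad\Lambda(T)=\kappa_T^{-1}(0).$$
Lower bounds of this kind are related to the disjointly non-singular operators of [10]. The function $\kappa_T(\zeta)$ is Lipschitz in $(T,\zeta)$ and tends to infinity with $|\zeta|$. Hence $\Lambda(T)$ is compact, and the condition
$$\sigma(T)\cap(-\infty,0]=\emptyset,\qquad\Lambda(T)\subset\Sigma_p\tag{3.7}$$
defines an open subset of $\mathcal L(E)$. By Lemma 2.5, $\Lambda(T)\subset\sigma_{\ell_p}(T)$.

Assume (3.7). Choose domains $\Delta_0,\Delta_1,\Delta_2$, each of the form $\{a<|\zeta|<b,\ |\arg\zeta|<\omega\}$ with $0<a<b<\infty$ and $0<\omega<\pi$, such that
$$\Lambda(T)\subset\Delta_0,\qquad\overline{\Delta_0}\subset\Delta_1,\qquad\overline{\Delta_1}\subset\Sigma_p,\qquad\overline{\Delta_1}\cup\sigma(T)\subset\Delta_2 .$$
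Let $\Gamma$ be the positively oriented boundary of $\Delta_2$. Using area on $\Delta_1$ and arc length on $\Gamma$, form the space of pairs of complex functions
$$X=L_p(\Delta_1\times[0,1])\oplus L_2(\Gamma\times[0,1]).$$
For a polynomial $f(\zeta)=\sum\zeta^kx_k$ with coefficients in $E_{\mathbb C}$, define
$$f(T)=\sum T^kx_k,\qquad Vf=\Bigl(f|_{\Delta_1},\ (\lambda-T)^{-1}f(\lambda)\big|_{\lambda\in\Gamma}\Bigr)\in X .$$

We shall represent $T$ as a quotient of a restriction of a multiplication operator, an idea that goes back to Rota [17]. What matters here is that the $L_p$-norm is needed only inside $\Sigma_p$, although $\sigma(T)$ may extend beyond it.

**Lemma 3.6.** *Under (3.7), there is $C$ such that $\|f(T)\|_p\le C\|Vf\|_X$ for all such polynomials $f$.*

*Proof.* **Step 1:** We use a variant of Berberian's sequence space [4]. Let $Z$ be the Banach space of bounded sequences in $E_{\mathbb C}$ with $\|x_n\|_2\to0$, modulo those with $\|x_n\|_p\to0$. Its norm is $\limsup\|x_n\|_p$.

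Termwise application of $T$ defines an operator $\widetilde T$ on $Z$. To see this, suppose that $(x_n)$ is bounded, $\|x_n\|_2\to0$, and $\|Tx_n\|_2\ge\delta>0$ along a subsequence. By Lemma 2.5 we may take this subsequence to be an $\ell_p$-sequence. After relabelling,
$$N\delta^2\le\operatorname{Ave}_\pm\Bigl\|\sum_{n\le N}\pm Tx_n\Bigr\|_2^2\le CN^{2/p}$$
for all $N$, which is impossible.

Every boundary point of $\sigma(\widetilde T)$ is an approximate eigenvalue of $\widetilde T$, and so belongs to $\Lambda(T)\subset\Delta_0$. Since $\mathbb C\setminus\Delta_0$ is connected and unbounded, $\sigma(\widetilde T)\subset\Delta_0$.

**Step 2:** Suppose the lemma fails. Then there are polynomials $f_n$ such that $Vf_n\to0$ and $y_n=f_n(T)$ satisfies $\|y_n\|_p=1$. Put $h_n(\lambda)=(\lambda-T)^{-1}f_n(\lambda)$ and
$$g_n(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{h_n(\lambda)}{\lambda-\zeta}\,d\lambda\qquad(\zeta\in\Delta_2).$$
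By the holomorphic functional calculus and Cauchy's formula,
$$y_n=\frac1{2\pi i}\int_\Gamma h_n(\lambda)\,d\lambda,\qquad(T-\zeta)g_n(\zeta)=y_n-f_n(\zeta).\tag{3.8}$$
The second component of $Vf_n$ tends to zero, so $\|y_n\|_2\to0$, and $\|g_n(\zeta)\|_2\to0$ uniformly on $\overline{\Delta_0}$. The first component tends to zero, so the mean value property gives $\|f_n(\zeta)\|_p\to0$ uniformly on $\overline{\Delta_0}$.

The function $\kappa_T$ has a positive minimum on $\partial\Delta_0$. By (3.8), $\|g_n(\zeta)\|_p$ is therefore bounded on $\partial\Delta_0$, uniformly in $n$. The maximum principle gives the same bound on $\Delta_0$. By Cauchy's estimates, the classes $g(\zeta)$ of the sequences $(g_n(\zeta))_n$ define a holomorphic function $g:\Delta_0\to Z$.

Let $y\in Z$ be the class of $(y_n)$, so $\|y\|=1$. By (3.8), $(\widetilde T-\zeta)g(\zeta)=y$ on $\Delta_0$. Since $\sigma(\widetilde T)\subset\Delta_0$, the function $(\widetilde T-\zeta)^{-1}y$ extends to an entire function vanishing at infinity. Liouville's theorem gives $y=0$, a contradiction. ∎

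**Lemma 3.7.** *Under (3.7), $T$ has a regular factorization.*

*Proof.* **Step 1: The model.** Regard $X$ as a real space, with the pairing $\operatorname{Re}\int f\bar g$ in each component. Let $S$ be multiplication by the complex variable in both components. Let $W$ be the closure of the range of $V$. It is reflexive, and it is invariant under $S$ because $SVf=V(\zeta f)$.

By Lemma 3.6, the formula $P(Vf)=\operatorname{Re}f(T)$ defines a bounded real-linear map $P:W\to E$. It is onto, as constant polynomials show, and
$$PS=TP\quad\text{on }W.$$

**Step 2: A monotone map on the model.** Let $\phi\in(-\pi,\pi)$ be the argument of the complex variable on $\Delta_1$ and on $\Gamma$. Define $A:X\to X^*$ by
$$A(f,h)=\bigl(e^{i\phi/2}|f|^{p-2}f,\ e^{i\phi/2}h\bigr).$$
This map is Lipschitz on bounded sets. On $\Delta_1$ we have $\sup|\phi|/2+\alpha_p<\pi/2$, and on $\Gamma$ we have $\sup|\phi|/2<\pi/2$. The complex variable is bounded away from zero on both sets. For $\xi=(f,h)$ and $\xi'=(f',h')$, it follows that
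$$\min\bigl\{\langle\xi-\xi',A\xi-A\xi'\rangle,\ \langle S(\xi-\xi'),A\xi-A\xi'\rangle\bigr\}\ge c\bigl(\|f-f'\|_p^p+\|h-h'\|_2^2\bigr).\tag{3.9}$$
Indeed, the two integrands in the first component are $\operatorname{Re}(e^{-i\phi/2}d)$ and $|\zeta|\operatorname{Re}(e^{i\phi/2}d)$, with $d$ as in Lemma 2.6. In the second component they have the same form, with $d=|h-h'|^2$.

On bounded sets, the right side of (3.9) is at least $c\|\xi-\xi'\|^p$. Define $A_W:W\to W^*$ by $A_W\xi=(A\xi)|_W$. By (3.9), $A_W$ is strictly monotone and coercive. By Lemma 2.3, it is a bijection with bounded inverse. By (3.9) again, this inverse is Hölder continuous of order $1/(p-1)$ on bounded sets.

**Step 3: Descent to $E$.** We use parallel composition (see [3]). Put
$$\Phi=PA_W^{-1}P^*:E^*\to E .$$
This map is Hölder continuous on bounded sets. For $v,v'\in E^*$, let $\xi=A_W^{-1}P^*v$ and $\xi'=A_W^{-1}P^*v'$. Since $W$ is invariant under $S$ and $PS=TP$,
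$$\begin{aligned}\langle\Phi v-\Phi v',v-v'\rangle&=\langle\xi-\xi',A\xi-A\xi'\rangle,\\ \langle T\Phi v-T\Phi v',v-v'\rangle&=\langle S(\xi-\xi'),A\xi-A\xi'\rangle.\end{aligned}\tag{3.10}$$
As $P$ is onto, $P^*$ is bounded below, so
$$\|v-v'\|\le C\|A\xi-A\xi'\|.\tag{3.11}$$
By (3.9)–(3.11), both $\Phi$ and $T\Phi$ are strictly monotone. Moreover, on each bounded subset of $E^*$,
$$\langle\Phi v-\Phi v',v-v'\rangle\ge c\|v-v'\|^p.\tag{3.12}$$

Now take $v'=0$, write $\xi=(f,h)$, and put $r=\|f\|_p^p+\|h\|_2^2$. Then (3.9)–(3.11) give, with constants independent of $v$,
$$\langle\Phi v,v\rangle\ge cr,\qquad\|v\|\le C(r^{1/p'}+r^{1/2}).$$
Hence $\Phi$ is coercive. By Lemma 2.3 and (3.12), it is a bijection whose inverse is Hölder continuous on bounded sets. Since $T$ is invertible, $F=\Phi^{-1}$ and $K=T\Phi$ form a regular factorization. ∎

**Lemma 3.8.** *If all operators near $T$ are admissible, then $\sigma(T)\cap(-\infty,0]=\emptyset$ and $\sigma_{\ell_p}(T)\subset\Sigma_p$.*

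*Proof.* The first assertion is Lemma 3.3. For small $\varepsilon>0$, Theorem 3.5 applied to $T-\varepsilon I$ gives $\sigma_{\ell_p}(T)\subset\varepsilon+\overline{\Sigma_p}\subset\Sigma_p$. ∎

**Theorem 3.9.** *Let $2<p<\infty$, let $E$ be isomorphic to a nonzero closed subspace of $L_p$, and let $T\in\mathcal L(E)$. The following are equivalent.*

(i) *$T$ is an interior point of $\mathcal H(E)$.*

(ii) *$\sigma(T)\cap(-\infty,0]=\emptyset$ and $\sigma_{\ell_p}(T)\subset\Sigma_p$.*

(iii) *Every operator in some neighbourhood of $T$ has a regular factorization.*

*Proof.* Lemma 3.8 shows that (i) implies (ii). Since $\Lambda(T)\subset\sigma_{\ell_p}(T)$, (ii) implies the open condition (3.7), and (iii) follows from Lemma 3.7. Finally, (iii) implies (i) by Lemma 2.3. ∎

**Remark 3.10.** In $L_p$ itself, the $\ell_p$-spectrum in (ii) cannot be replaced by the essential spectrum. The space $L_p$ is isomorphic to $L_p\oplus\ell_2$. If $T_0$ is any operator on $\ell_2$ whose spectrum misses $(-\infty,0]$, then $I\oplus T_0$ has $\ell_p$-spectrum $\{1\}$ and satisfies (ii).

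### 3.3. Factorization in $\ell_p$, $L_p$ and $W^{m,p}$-spaces, $1<p<2$

**Theorem 3.11.** *Let $1<p<2$, let $E$ be isomorphic to a nonzero quotient of $L_p$, and let $T\in\mathcal L(E)$. The following are equivalent.*

(i) *$T$ is an interior point of $\mathcal H(E)$.*

(ii) *$\sigma(T)\cap(-\infty,0]=\emptyset$ and $\sigma_{\ell_{p'}}(T^*)\subset\Sigma_p$.*

(iii) *Every operator in some neighbourhood of $T$ has a regular factorization.*

*Proof.* The space $E^*$ is isomorphic to a closed subspace of $L_{p'}$. By reflexivity, taking adjoints maps $\mathcal L(E)$ isometrically onto $\mathcal L(E^*)$. Also $\sigma(T^*)=\sigma(T)$ and $\Sigma_{p'}=\Sigma_p$.

Assume (i). By Lemma 3.3, $T$ is invertible. Thus all operators near $T$ are invertible and admissible, so all operators near $T^*$ are admissible. Lemma 3.8 gives (ii).

Assume (ii). By Theorem 3.9, every operator $Q$ near $T^*$ has a regular factorization $Q=KF$. The map $Q^*F$ is strictly monotone, because
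$$\langle x-y,Q^*Fx-Q^*Fy\rangle=\langle KFx-KFy,Fx-Fy\rangle.$$
As $Q$ is invertible, $Q^*=(Q^*F)F^{-1}$ is again a regular factorization. This proves (iii), which implies (i) by Lemma 2.3. ∎

We end with two corollaries valid in both ranges of $p$.

**Corollary 3.12.** *Let $1<p<\infty$, $p\ne2$. Then (1.2) holds. Moreover, for every $T\in\mathcal H(\ell_p)$ and every $\zeta\notin\overline{\Sigma_p}$, the operator $T-\zeta$ is Fredholm of index zero. In particular, so is $I+T$.*

*Proof.* An operator on a reflexive space fails to be upper semi-Fredholm exactly when it sends some normalized weakly null sequence to a null sequence (see [14] for semi-Fredholm theory). In $\ell_p$, every normalized weakly null sequence has a subsequence which is an $\ell_p$-sequence [1]. Thus $\zeta\notin\sigma_{\ell_p}(T)$ if and only if $T-\zeta$ is upper semi-Fredholm.

The complements of $\Sigma_p$ and of $\overline{\Sigma_p}$ are connected and unbounded, and the index is locally constant. Hence either sector contains $\sigma_{\ell_p}(T)$ if and only if it contains $\sigma_{\rm ess}(T)$, and in that case the index is zero outside it. The same reasoning applies to $T^*$ on $\ell_{p'}$, and $\sigma_{\rm ess}(T^*)=\sigma_{\rm ess}(T)$. Now apply Theorems 3.5, 3.9 and 3.11. ∎

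The last assertion fails on $\ell_2$. If $F=K$ is a skew-adjoint isometry, then (H) holds and $I+KF=0$.

**Corollary 3.13.** *Let $1<p<\infty$, $p\ne2$, and let $E$ be complex $L_p[0,1]$, regarded as a real space. Let $\mu$ be a complex function with $\mu,1/\mu\in L_\infty$. Then $Tu=\mu u$ is a Hammerstein operator if and only if*
$$|\arg\mu|\le2\arccos|1-2/p|\quad\text{almost everywhere}.$$

*Proof.* Suppose the inequality holds, and put $\phi=\arg\mu$ and $Fu=e^{i\phi/2}|u|^{p-2}u$. This is a bounded homeomorphism of $E$ onto $E^*$ with bounded inverse. Since $|\phi|/2+\alpha_p\le\pi/2$, Lemma 2.6 shows that $F$ and $K=TF^{-1}$ are monotone. By Lemma 2.3 they satisfy (H).

Conversely, let $\zeta$ belong to the essential range of $\mu$. Choose disjoint sets of positive measure such that $|\mu-\zeta|<1/n$ on the $n$-th set. Their normalized indicators $u_n$ form an $\ell_p$-sequence, and $(\mu-\zeta)u_n\to0$. The map $u\mapsto(u,-iu)$ is a complex-linear embedding of complex $L_p$ into $E_{\mathbb C}=E\oplus E$, and it commutes with $T$. Hence $\zeta\in\sigma_{\ell_p}(T)$. Since $E$ is isomorphic to real $L_p$, Theorem 3.5 gives $\zeta\in\overline{\Sigma_p}$ whenever $T\in\mathcal H(E)$. ∎

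For $\mu=i$, the condition is $|1-2/p|\le1/\sqrt2$. When $p=2$, one may take $F=I$ and $Kv=iv$. This gives the range $4-2\sqrt2\le p\le4+2\sqrt2$ stated in the introduction.
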